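# The Discrete-Time Generalized Algebraic Riccati Equation without the Kernel Constraint: Universality and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized discrete-time algebraic Riccati equation is normally studied together with a kernel constraint. We ask which sets of solutions this constraint discards. For a positive semidefinite Popov matrix and a left-invertible underlying system, they are, up to homeomorphism, exactly the real algebraic sets. Every real algebraic set occurs already for a stabilizable system with weights $Q=I$, $S=0$, $R=I$. For these weights and rational data, deciding whether some solution violates the constraint is complete for the existential theory of the reals. If stabilizability is not assumed, so is deciding whether the unconstrained equation has a symmetric solution at all. Without left invertibility, the discarded set need not be locally compact.

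## 1 Introduction

Let $A\in\mathbb R^{n\times n}$ and $B\in\mathbb R^{n\times m}$, and let $\Sigma=(A,B;\Pi)$ be a Popov triple, so that $\Pi=\begin{bmatrix}Q&S\\ S^\top&R\end{bmatrix}=\Pi^\top\ge0$. We compare the equation

$$X=A^\top XA-(A^\top XB+S)(R+B^\top XB)^\dagger(B^\top XA+S^\top)+Q, \tag{1}$$

denoted by GDARE($\Sigma$), with the system CGDARE($\Sigma$) obtained by adding the condition

$$\ker(R+B^\top XB)\subseteq\ker(A^\top XB+S). \tag{2}$$

Here $\dagger$ is the Moore–Penrose pseudo-inverse, and all solutions are real and symmetric. The solutions of (1) are the equilibria of the Riccati difference equation of singular LQ control [6]. We call a solution of (1) *spurious* if it violates (2), and we write $\mathcal S(\Sigma)$ for the set of spurious solutions.

The constrained equation is well understood. Its stabilizing solution was studied in [4]. The inertia of $R+B^\top XB$ is the same for all its solutions [3], and so is the kernel [2]. Ntogramatzidis and Ferrante [1], extending [5], showed that it can be reduced until either its solution is explicit, or a Stein equation remains, or a standard Riccati equation remains in which $R$ and $A_0=A-BR^{\dagger}S^\top$ are non-singular. Solutions of standard equations are in turn described by invariant subspaces, see [7] and, for spectra containing reciprocal pairs, [8]. (The word "spurious" has a different meaning in [8].)

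These results either impose (2) or work where it holds automatically, as it does for $X\ge0$ [2]. It is known that (2) can fail, but we are not aware of any description of the set on which it fails. Since (1) and CGDARE($\Sigma$) differ only where a determinant vanishes, one might expect a reduction like that of [1] to describe this set too. We show that any such description must contain all of real algebraic geometry:

- If the underlying system is left invertible, $\mathcal S(\Sigma)$ is homeomorphic to a real algebraic set (Theorem 1). This can fail without left invertibility (Example 5.2).
- Every real algebraic set is isomorphic to the whole of $\mathcal S(\Sigma)$ for some $\Sigma$ with $\Pi>0$, $(A,B)$ reachable and $A_0$ non-singular (Theorem 2). These are triples on which the procedure of [1] has nothing left to do. Alternatively, one can take $\Pi=I$ and $(A,B)$ stabilizable.
- For rational data, the existence of a spurious solution and the solvability of (1) are both $\exists\mathbb R$-complete, even when $\Pi=I$ (Theorem 3).

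Universality theorems of this type go back to Mnëv [9]; a linear-algebraic instance is due to Reineke [10]. We use the standard device of writing quadratic equations as linear conditions on a rank-one matrix. Here that matrix is a block of the orthogonal projector hidden in the pseudo-inverse. The main work is to show that no unintended spurious solutions appear.

## 2 Problem formulation and preliminaries

For $X=X^\top$ put

$$\Pi_X=\begin{bmatrix}Q_X&S_X\\ S_X^\top&R_X\end{bmatrix}=\begin{bmatrix}Q+A^\top XA-X&S+A^\top XB\\ S^\top+B^\top XA&R+B^\top XB\end{bmatrix}.$$

Let $P_X=R_X^\dagger R_X$ and $G_X=I-P_X$ be the orthogonal projectors onto $\operatorname{im}R_X$ and $\ker R_X$. Then (1) reads $Q_X=S_XR_X^\dagger S_X^\top$, and (2) reads $S_XG_X=0$.

A *real algebraic set* is the common zero set in some $\mathbb R^d$ of finitely many real polynomials. Two subsets of Euclidean spaces are *isomorphic* if there is a bijection between them which, together with its inverse, is given by rational functions whose denominators do not vanish on the respective sets. Our problem is to determine which sets occur as $\mathcal S(\Sigma)$.

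Suppose that complex vectors $\psi_i=(x_i,u_i)$, $i=1,2$, satisfy $Ax_i+Bu_i=z_ix_i$ with $\bar z_1z_2=1$. Then the terms containing $X$ cancel, and

$$\psi_1^*\Pi_X\psi_2=\psi_1^*\Pi\psi_2. \tag{3}$$

In particular, let $z$ be a point of the unit circle that is not an eigenvalue of $A$, and let $\Psi(z)=\begin{bmatrix}(zI-A)^{-1}B\\ I\end{bmatrix}$. The Popov function satisfies

$$\Phi(z):=\Psi(z)^*\Pi\Psi(z)=\Psi(z)^*\Pi_X\Psi(z)\ge0. \tag{4}$$

We call $\Sigma$ *left invertible* if $\Phi(z)>0$ for some such $z$. Writing $\Pi=[C\ \ D]^\top[C\ \ D]$, this is left invertibility of $C(zI-A)^{-1}B+D$. It holds whenever $R>0$.

The next result applies the spectral factorization argument of [2, 3] to the inputs in $\operatorname{im}R_X$ only.

**Proposition 1.** *Let $X$ solve GDARE($\Sigma$), and let the columns of $E$ be an orthonormal basis of $\operatorname{im}R_X$. Then:*

**(i)** *$R_X\ge0$ and $\operatorname{diag}(I,E)^\top\,\Pi_X\operatorname{diag}(I,E)\ge0$;*

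**(ii)** *if $\Sigma$ is left invertible, $X$ is spurious if and only if $R_X$ is singular.*

*Proof.* Let $R_1=E^\top R_XE$, which is non-singular, and let $K=R_1^{-1}E^\top S_X^\top$. Since $R_X^\dagger=ER_1^{-1}E^\top$, equation (1) gives

$$\operatorname{diag}(I,E)^\top\,\Pi_X\operatorname{diag}(I,E)=[K\ \ I]^\top R_1[K\ \ I].$$

By (4), $E^\top\Phi(z)E=T(z)^*R_1T(z)$, where $T(z)=I+K(zI-A)^{-1}BE$. Since $T(\infty)=I$, this matrix is invertible at all but finitely many points of the circle. Hence $R_1>0$, which proves (i).

If $R_X$ is non-singular, (2) is trivial. If (2) holds, then $\operatorname{rank}\Pi_X=\operatorname{rank}R_X$. By (4), left invertibility then forces $\operatorname{rank}R_X=m$. ∎

## 3 Mathematical preliminaries

We need two ways of changing a triple without changing the geometry of its solutions. The first is the usual translation.

**Lemma 1.** *Let $X_0=X_0^\top$ and $\Pi_{X_0}\ge0$. Then $X\mapsto X-X_0$ is a bijection from the solutions of GDARE($\Sigma$) to those of GDARE($A,B;\Pi_{X_0}$), under which the spurious solutions correspond.*

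*Proof.* Both (1) and (2) depend only on $\Pi_X$, and $(\Pi_{X_0})_{X-X_0}=\Pi_X$. ∎

The second runs the first reduction step of [1] backwards. That step does not need (2) when the cross weight is zero.

**Lemma 2.** *Let $\Pi>0$. There are a triple $\hat\Sigma=(\hat A,\hat B;I)$ and an affine bijection between the solutions of GDARE($\Sigma$) and GDARE($\hat\Sigma$), under which the spurious solutions correspond. If $(A,B)$ is stabilizable, so is $(\hat A,\hat B)$. If $\Sigma$ is rational, a rational $\hat\Sigma$ can be computed in polynomial time.*

*Proof.* For small $\eta>0$ we can factor

$$\eta^{-1}\Pi-[A\ \ B]^\top[A\ \ B]-\operatorname{diag}(0,I_m)=[C\ \ D]^\top[C\ \ D].$$

Set $\hat A=\begin{bmatrix}A&0\\ C&0\end{bmatrix}$ and $\hat B=\begin{bmatrix}B\\ D\end{bmatrix}$. Every solution of GDARE($\hat\Sigma$) has the form $I+\hat A^\top(\cdot)\hat A$, so it equals $\hat X=I+\operatorname{diag}(\eta^{-1}X,0)$ for a unique symmetric $X$. For any $\hat X$ of this form, substitution shows that $\hat\Pi_{\hat X}$ is $\eta^{-1}\Pi_X$ with zero rows and columns inserted for the new states. This gives the bijection.

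A left eigenvector of $\hat A$ for a non-zero eigenvalue vanishes on the new states. Hence stabilizability is preserved, by the Hautus test.

For rational data, $\eta$ can be taken of polynomial bit size. A rational factor is then obtained from an $LDL^\top$ decomposition by writing each pivot $i/j=ij/j^2$ as a sum of rational squares. For this, expand $ij$ in binary and note that each power of two is a sum of at most two squares. ∎

The last lemma encodes affine equations by matrices of rank one.

**Lemma 3.** *Let $c_1,\dots,c_s$ be linear functionals on $\mathbb R^{a\times(a+1)}$, where $s\ge a+1$. Let $L=a+s$, and let $\Xi=\operatorname{diag}(\kappa_1,\dots,\kappa_L)$ be non-singular. Denote by $W^\sharp$ the $L\times L$ matrix that has $W$ in rows $1,\dots,a$ and columns $a+1,\dots,2a+1$, and zeros elsewhere. There are linearly independent matrices $f_kh_k^\top$, with $f_k,h_k\in\mathbb R^L$ of norm at least one, such that*

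$$W^\sharp-\Xi\in\operatorname{span}\{f_kh_k^\top\}\iff c_1(W)=\dots=c_s(W)=1.$$

*Proof.* Let $[N]$ be the submatrix of $N\in\mathbb R^{L\times L}$ in the indicated rows and columns. Let $\mathcal N$ be the space of all $N$ with

$$\textstyle\sum_jN_{a+\ell,j}+\kappa_{a+\ell}\,c_\ell([N])=0,\qquad \ell=1,\dots,s.$$

It contains the linearly independent matrices

$$\Big(e_i-\sum_\ell\kappa_{a+\ell}\,c_\ell([e_ie_j^\top])\,e_{a+\ell}\Big)e_j^\top\quad(i\le a,\ j\le L),\qquad e_{a+\ell}(e_j-e_1)^\top\quad(\ell\le s,\ 2\le j\le L).$$

They span $\mathcal N$: the first family clears the first $a$ rows, and the remaining rows then have sum zero. For $N=W^\sharp-\Xi$ we have $[N]=W$, and row $a+\ell$ has sum $-\kappa_{a+\ell}$. The claim follows. ∎

## 4 Main results

### 4.1 Restrictions on the set of spurious solutions

In contrast with the constrained case, $\operatorname{rank}R_X$ varies from one solution of (1) to another. For left-invertible triples, however, it cannot drop when solutions converge to a solution.

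**Theorem 1.** *Let $\Sigma$ be a Popov triple.*

**(i)** *The set $\{(X,R_X^\dagger):X\in\mathcal S(\Sigma)\}$ is isomorphic to a real algebraic set.*

**(ii)** *If $\Sigma$ is left invertible, then $\operatorname{rank}R_X$ is locally constant on the solution set of GDARE($\Sigma$), and $\mathcal S(\Sigma)$ is homeomorphic to a real algebraic set.*

*Proof.* Consider the triples $(X,Y,t)$ such that $X=X^\top$, $Y$ satisfies the four Penrose equations for $R_X$, and

$$Q_X=S_XYS_X^\top,\qquad t\,\|S_X(I-YR_X)\|_F^2=1. \tag{5}$$

They form a real algebraic set, and forgetting $t$ is the isomorphism required in (i).

For (ii), let solutions $X_k$ with $\operatorname{rank}R_{X_k}=r$ converge to a solution $X$. Passing to a subsequence, we may assume that orthonormal basis matrices $E_k$ of $\operatorname{im}R_{X_k}$ converge to some $E$. Then $\operatorname{im}R_X\subseteq\operatorname{im}E$, so $\operatorname{rank}R_X\le r$ and $(E^\top R_XE)^\dagger=E^\top R_X^\dagger E$. Taking the limit in Proposition 1(i) gives

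$$\Pi':=\begin{bmatrix}Q_X&S_XE\\ E^\top S_X^\top&E^\top R_XE\end{bmatrix}\ge0.$$

The generalized Schur complement of its lower right block is $Q_X-S_XR_X^\dagger S_X^\top=0$. Since $\Pi'\ge0$, it follows that $\operatorname{rank}\Pi'=\operatorname{rank}R_X$. By (4), the $r\times r$ matrix $E^\top\Phi(z)E$ factors through $\Pi'$, and it is positive definite for some $z$. Thus $\operatorname{rank}R_X=r$, and the rank is locally constant.

The pseudo-inverse is continuous on matrices of fixed rank. Hence $X\mapsto(X,R_X^\dagger)$ is a homeomorphism of $\mathcal S(\Sigma)$ onto the set in (i). ∎

### 4.2 Realization of an arbitrary real algebraic set

**Theorem 2.** *For every real algebraic set $\mathcal V$ there is a Popov triple $\Sigma$ such that $\mathcal S(\Sigma)$ is isomorphic to $\mathcal V$. The triple can be chosen to satisfy either one of the following conditions:*

**(i)** *$\Pi>0$, $(A,B)$ is reachable, and $A$ and $A_0=A-BR^{-1}S^\top$ are non-singular;*

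**(ii)** *$Q=I$, $S=0$, $R=I$, and $(A,B)$ is stabilizable.*

We first build a triple with $Q=0$ and $S=0$ in which the eigenvalues of $A$ form reciprocal pairs close to $1$. Most of its inputs act as switches, which are linked so that $\ker R_X$ is either zero or contains all of them. In the second case the quadratic term of (1) vanishes, and the remaining conditions define $\mathcal V$.

*Proof.* **Step 1: the data.** By adding variables for monomials, we may assume that

$$\mathcal V=\{\xi\in\mathbb R^{d}: w^\top C_jw=0\text{ for all }j\},\qquad w=(1,\xi),$$

for finitely many symmetric matrices $C_j$ of order $a=d+1$. Partition $W\in\mathbb R^{a\times(a+1)}$ as $W=[H\ \ w]$ with $H$ square. Let $c_1,\dots,c_s$ list the functionals

$$\operatorname{tr}H,\qquad w_1,\qquad \operatorname{tr}H+\operatorname{tr}(C_jH),$$

with repetitions so that $s\ge a+1$. Apply Lemma 3 with $\kappa_i=10i-4$. Note that $L=a+s\ge3$.

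The input is $u=(p,q,v)\in\mathbb R^L\times\mathbb R^L\times\mathbb R^a$. The $2L$ coordinates $p_i,q_i$ are called *switches*. With indices taken modulo $L$, define the linear forms

$$\alpha_i=p_i+q_i,\qquad \beta_i=p_i-q_i,\qquad \gamma_i=p_i+2q_i,\qquad \delta_i=p_i-2q_i.$$

Put $\hat\alpha=(\alpha_1,\dots,\alpha_a)$, $\hat\beta=(\beta_{a+1},\dots,\beta_{2a+1})$ and $\hat v=(v,0)\in\mathbb R^{a+1}$. Define the diagonal matrix $R$ by

$$u^\top Ru=\sum_{i=1}^L\big((6i-3)p_i^2+6i\,q_i^2\big)+\|v\|^2=\alpha^\top\Xi\beta-\sum_{i=1}^L(4i-1)\gamma_i\delta_i+\|v\|^2. \tag{6}$$

The weight of each switch differs by at least one from every other diagonal entry of $R$.

A *mode* is a pair of matrices $(B_k^+,B_k^-)$ with $m$ columns each. We use the following modes, numbered $k=1,\dots,\nu$ in any order. The last column names a coefficient $Z_k$ that will be attached to each mode.

| Modes | $B_k^+u$ | $B_k^-u$ | $Z_k$ |
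|---|---|---|---|
| one for each $i\le L$ | $\gamma_i+\alpha_{i+1}$ | $\delta_i$ | $x_i\in\mathbb R$ |
| one for each $i\le L$ | $\alpha_{i+1}$ | $\delta_i$ | $y_i\in\mathbb R$ |
| one for each sign | $\hat\alpha\pm v$ | $\hat\beta\pm\hat v$ | $Z_\pm\in\mathbb R^{a\times(a+1)}$ |
| one for each $f_jh_j^\top$ of Lemma 3 | $f_j^\top\alpha$ | $h_j^\top\beta$ | $t_j\in\mathbb R$ |

Let $B$ be obtained by stacking $B_1^+,B_1^-,\dots,B_\nu^+,B_\nu^-$, and let $n$ be its number of rows. Fix an integer $\theta\ge4n\|B\|^2$ and set, conformably,

$$\Lambda=\operatorname{diag}(\theta^2I,-\theta^2I,\dots,\theta^{2\nu}I,-\theta^{2\nu}I),\qquad A=(I+\varepsilon\Lambda)(I-\varepsilon\Lambda)^{-1}.$$

Let $\Sigma_\varepsilon=(A,B;\operatorname{diag}(0,R))$.

Let $M\ge2$ be an integer bounding $n$, $m$, $\|B\|$, $\|R\|$ and $\|\Lambda\|$. Below, $O(t)$ denotes a quantity of norm at most $M^ct$, where $c$ is an absolute constant. In particular, the bounds do not depend on the solution under consideration. We take $\varepsilon=M^{-c_0}$, where the absolute integer constant $c_0$ is large enough for the finitely many estimates that follow. In particular $\varepsilon\|\Lambda\|\le\frac12$, so $\frac13I\le A\le3I$.

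The symmetric solutions of $\Lambda X+X\Lambda=0$ are the matrices

$$X=\bigoplus_k\frac12\begin{bmatrix}0&Z_k\\ Z_k^\top&0\end{bmatrix},\qquad\text{for which}\qquad u^\top B^\top XBu=\sum_k(B_k^+u)^\top Z_k(B_k^-u). \tag{7}$$

**Step 2: a Lyapunov equation.** Let $J$ be the symmetric matrix with $u^\top Ju=2p^\top q$. From the table, every mode satisfies

$$B_k^+J(B_k^+)^\top\ge2I,\qquad B_k^-J(B_k^-)^\top\le-2I,\qquad B_k^+J(B_k^-)^\top=0. \tag{8}$$

Thus each $B_k^\pm$ has full row rank. These blocks belong to distinct eigenvalues of $A$, so $(A,B)$ is reachable. We claim that there is a symmetric $\Omega$ with

$$\Lambda\Omega+\Omega\Lambda=BJB^\top,\qquad \Omega\ge\frac{1}{2\|\Lambda\|}I. \tag{9}$$

Put $\Omega_{ij}=(BJB^\top)_{ij}/(\Lambda_{ii}+\Lambda_{jj})$ if the denominator is non-zero, and $\Omega_{ij}=0$ otherwise. In the latter case the numerator is zero by (8), so the equation in (9) holds.

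By (8), the diagonal block of $|\Lambda|^{1/2}\Omega|\Lambda|^{1/2}$ belonging to any one mode is at least $I$. An entry linking modes $k<l$ has modulus at most

$$\|B\|^2\frac{\theta^{k+l}}{\theta^{2l}-\theta^{2k}}\le\frac{2\|B\|^2}{\theta}\le\frac1{2n}.$$

Hence $|\Lambda|^{1/2}\Omega|\Lambda|^{1/2}\ge\frac12I$, and (9) follows.

**Step 3: estimates for an arbitrary solution.** Let $X$ solve GDARE($\Sigma_\varepsilon$). Write $P=P_X$, $G=G_X$ and

$$\Theta=XBR_X^\dagger B^\top X,\qquad Y=XBP,\qquad \omega=\max_i|(R_X)_{p_iq_i}|.$$

By Proposition 1, $R_X\ge0$ and therefore $\Theta\ge0$. Equation (1) is $X=A(X-\Theta)A$, which is equivalent to

$$2\varepsilon(\Lambda X+X\Lambda)=(I+\varepsilon\Lambda)\,\Theta\,(I+\varepsilon\Lambda). \tag{10}$$

Multiply (10) by $\Omega$ and take traces. Since $\operatorname{tr}(JR)=0$, (9) gives

$$\frac{\operatorname{tr}\Theta}{8\|\Lambda\|}\le2\varepsilon\operatorname{tr}(JB^\top XB)=2\varepsilon\operatorname{tr}(JR_X)\le2\varepsilon m\,\omega.$$

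Also $P\le\|R_X\|R_X^\dagger$, so $\|Y\|^2\le\|R_X\|\operatorname{tr}\Theta$. Next,

$$R_X=R_XP=RP+B^\top Y. \tag{11}$$

As $\omega\le\|R_X\|$, these relations give $\|R_X\|\le M+O(\sqrt\varepsilon)\|R_X\|$. Hence $\|R_X\|\le2M$, and

$$\operatorname{tr}\Theta=O(\varepsilon\omega),\qquad \|Y\|^2=O(\varepsilon\omega). \tag{12}$$

The matrix in (11) is symmetric, so $RP-PR=O(\|Y\|)$. Because the switch weights are separated and $P^2=P$, every switch $j$ satisfies

$$P_{ij}=O(\|Y\|)\quad(i\ne j),\qquad P_{jj}(1-P_{jj})=\sum_{i\neq j}P_{ij}^2=O(\|Y\|^2). \tag{13}$$

Now (11) gives $\omega=O(\|Y\|)$. Combining this with (12), we get $Y=O(\varepsilon)$ and $\Theta=O(\varepsilon^2)$.

By (10), $\Lambda X+X\Lambda=O(\varepsilon)$. Let $X^\circ$ be obtained from $X$ by replacing with zero all entries for which $\Lambda_{ii}+\Lambda_{jj}\ne0$. Then $X^\circ$ has the form (7), and $X-X^\circ=O(\varepsilon)$ because $\Lambda$ is an integer matrix. Using (11) again,

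$$X^\circ BP=O(\varepsilon),\qquad B^\top X^\circ B=-RG+O(\varepsilon). \tag{14}$$

None of these estimates requires a bound on $X$.

**Step 4: the switches act together.** In this step the coefficients $x_i$ and $Z_\pm$ are those of $X^\circ$. Call a switch $j$ *closed* if $P_{jj}<\frac12$, and *open* otherwise.

Add the coefficients of $p_i^2$ and $q_i^2$ in the quadratic form (7). The product $\gamma_i\delta_i=p_i^2-4q_i^2$ contributes $-3x_i$, and all other products contribute zero. By (14),

$$3x_i=(6i-3)G_{p_ip_i}+6i\,G_{q_iq_i}+O(\varepsilon).$$

Suppose that $p_i$ or $q_i$ is closed. Then $x_i\ge\frac13$. Let $b$ be the coefficient vector of $\gamma_i+\alpha_{i+1}$. The first relation in (14) gives $x_ib^\top P=O(\varepsilon)$, so $Pb=O(\varepsilon)$. By (13), $P_{jj}b_j=O(\varepsilon)$ for every switch $j$. Since $b_j\ge1$ for $j=p_i,q_i,p_{i+1},q_{i+1}$, these four switches are closed. Continuing around the cycle, we find that either all switches are closed or all are open.

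*Suppose all switches are open.* By (13), $Pe_j=e_j+O(\varepsilon)$ for each switch $j$. Let $U$ consist of the columns of $I_m$ indexed by $p_{a+1},\dots,p_{2a+1}$. For the two modes that contain $v$ we have $B_k^-U=I$, so $B_k^-PU=I+O(\varepsilon)$. Since $Z_kB_k^-P=O(\varepsilon)$ by (14), we get $Z_\pm=O(\varepsilon)$. No other mode contains $v$, so (14) shows that the $v$-block of $G$ is $O(\varepsilon)$. Thus $\operatorname{tr}G=O(\varepsilon)$ is less than one, and $G=0$. The solution is not spurious.

*Suppose all switches are closed.* By (13) and (12), $P_{jj}=O(\|Y\|^2)=O(\varepsilon\omega)$ for each switch $j$. Since $0\le R_X\le2MP$,

$$\omega\le\max_{j\text{ a switch}}(R_X)_{jj}=O(\varepsilon\omega).$$

Hence $\omega=0$. It follows that $\Theta=0$, $Y=0$, and $Pe_j=0$ for every switch $j$. By (10) and (11),

$$\Lambda X+X\Lambda=0,\qquad B^\top XB=-RG,\qquad XB(I-G)=0,\qquad G=\operatorname{diag}(I_{2L},G_v), \tag{15}$$

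where $G_v$ is an orthogonal projector on $\mathbb R^a$.

Conversely, suppose that (15) holds for a symmetric $X$ and some orthogonal projector $G_v$. Then $R_X=R(I-G)=I-G$ is singular and $\Theta=0$, so (10) holds. By Proposition 1(ii), $X$ is spurious. Thus (15) characterizes $\mathcal S(\Sigma_\varepsilon)$.

**Step 5: solution of (15).** Write $X$ as in (7), and let $N=\sum_jt_jf_jh_j^\top$. By (6), the second equation in (15) is the identity

$$\begin{aligned}&\sum_i\big(x_i\gamma_i\delta_i+(x_i+y_i)\alpha_{i+1}\delta_i\big)+\alpha^\top N\beta+\sum_\pm(\hat\alpha\pm v)^\top Z_\pm(\hat\beta\pm\hat v)\\ &\qquad=\sum_i(4i-1)\gamma_i\delta_i-\alpha^\top\Xi\beta-v^\top G_vv.\end{aligned}$$

Use $(\alpha,\beta,v)$ as coordinates, so that $\gamma_i=(3\alpha_i-\beta_i)/2$ and $\delta_i=(3\beta_i-\alpha_i)/2$, and compare coefficients.

- The monomials $\beta_i^2$ give $x_i=4i-1$.
- The monomials $\alpha_i\alpha_{i+1}$, which are distinct because $L\ge3$, give $y_i=-x_i$.
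- The monomials $v_i\beta_j$ give $Z_+=Z_-$.

Write $Z_\pm=-\frac12W$ with $W=[H\ \ w]$. The sum over the two signs becomes $-\alpha^\top W^\sharp\beta-v^\top Hv$, and the rest of the identity is equivalent to

$$N=W^\sharp-\Xi,\qquad \tfrac12(H+H^\top)=G_v. \tag{16}$$

By Lemma 3, the first equation in (16) can be solved for the $t_j$ if and only if

$$\operatorname{tr}H=1,\qquad w_1=1,\qquad \operatorname{tr}(C_jH)=0\ \text{ for all }j. \tag{17}$$

The $t_j$ are then unique, and they are affine functions of $W$. Finally, the third equation in (15) involves only the two modes containing $v$. It reads

$$(I-G_v)W=0,\qquad H(I-G_v)=0. \tag{18}$$

By (16) and (17), $G_v$ has trace one and hence rank one. By (18), $H=G_vHG_v$ is a multiple of $G_v$, so $H=G_v$. Also by (18), the non-zero vector $w$ spans $\operatorname{im}G_v$. Therefore (16)–(18) force

$$w=(1,\xi),\qquad H=G_v=\frac{ww^\top}{1+\|\xi\|^2},\qquad \xi\in\mathcal V.$$

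Conversely, each $\xi\in\mathcal V$ yields exactly one solution of (15) by these formulas. The resulting bijection $\mathcal V\to\mathcal S(\Sigma_\varepsilon)$ is rational with denominator $1+\|\xi\|^2$. Its inverse is linear, because $-w/4$ is a submatrix of $X$. It is therefore an isomorphism.

**Step 6: the weights.** Let $X_0=\varepsilon^2\Lambda$. The blocks of $\Pi_{X_0}$ satisfy

$$Q_{X_0}=4\varepsilon^3\Lambda^2(I-\varepsilon\Lambda)^{-2}\ge\varepsilon^3I,\qquad S_{X_0}=O(\varepsilon^2),\qquad R_{X_0}=R+O(\varepsilon^2).$$

The Schur complement of $Q_{X_0}$ is $R+O(\varepsilon)>0$, so $\Pi_{X_0}>0$. Moreover, $A-BR_{X_0}^{-1}S_{X_0}^\top=A+O(\varepsilon^2)$ is non-singular. Lemma 1 now gives (i), and Lemma 2 then gives (ii). ∎

Theorems 1 and 2 together answer our question for left-invertible triples.

**Corollary 1.** *A topological space is homeomorphic to $\mathcal S(\Sigma)$ for some left-invertible Popov triple if and only if it is homeomorphic to a real algebraic set. The same holds if $\Sigma$ is restricted to either class in Theorem 2.*

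**Remark 1.** Spurious solutions are not generic when $R>0$. Fix $A$, $B$, $S$ and $R$. Any $Q$ for which one exists lies in the image of the proper algebraic subset $\{X:\det R_X=0\}$ under the semialgebraic map $X\mapsto X-A^\top XA+S_XR_X^\dagger S_X^\top$. This image has measure zero. We show next that recognizing the exceptional triples is nevertheless hard.

### 4.3 Complexity of the unconstrained equation

The class $\exists\mathbb R$ consists of the decision problems that reduce in polynomial time to the existential theory of the reals. It contains NP. Deciding whether a system of quadratic equations with integer coefficients has a real solution is $\exists\mathbb R$-complete, see [11].

**Theorem 3.** *For rational matrices $A$ and $B$, consider the equation*

$$X=A^\top XA-A^\top XB(I+B^\top XB)^\dagger B^\top XA+I.$$

**(i)** *Deciding whether it has a spurious solution is $\exists\mathbb R$-complete, even for stabilizable $(A,B)$.*

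**(ii)** *Deciding whether it has a real symmetric solution is $\exists\mathbb R$-complete, when no stabilizability is assumed.*

*Proof.* The Penrose equations and (5) show that both problems belong to $\exists\mathbb R$.

For hardness, let $\mathcal V$ be given by quadratic equations with integer coefficients. In the proof of Theorem 2 there are polynomially many modes, and $\theta$, $\Lambda$, $M$ and $\varepsilon=M^{-c_0}$ can be taken of polynomial bit size. By Lemma 2, the triple of Theorem 2(ii) is therefore computable in polynomial time. This proves (i).

For (ii), we extend $\Sigma_\varepsilon$ by two unreachable states $\zeta=(\zeta_1,\zeta_2)$ that eliminate the non-spurious solutions. Let $\Gamma=\operatorname{diag}(-2,-\frac12)$, $\tilde A=\operatorname{diag}(A,\Gamma)$ and $\tilde B=\begin{bmatrix}B\\0\end{bmatrix}$. Let $\tilde\Pi$ be the matrix of the form

$$\big(u+(\zeta_1+\zeta_2)e_1\big)^\top R\,\big(u+(\zeta_1+\zeta_2)e_1\big)+3(\zeta_1-\zeta_2)^2+\|\zeta\|^2. \tag{19}$$

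Here $e_1$ corresponds to the switch $p_1$, whose weight is $3$. At $u=0$ the form equals $7\|\zeta\|^2$. We claim that the GDARE of $\tilde\Sigma=(\tilde A,\tilde B;\tilde\Pi)$ is solvable if and only if $\mathcal V\ne\emptyset$.

If $\mathcal V\neq\emptyset$, take $X\in\mathcal S(\Sigma_\varepsilon)$ and put $\tilde X=\operatorname{diag}\big(X,\,7(I-\Gamma^2)^{-1}\big)$. Then $R_{\tilde X}=R_X$ and $Q_{\tilde X}=\operatorname{diag}(Q_X,0)$, and $S_{\tilde X}$ consists of $S_X$ and two rows equal to $3e_1^\top$. By (15), $e_1^\top R_X^\dagger=0$. Hence $\tilde X$ is a solution.

Now let $\mathcal V=\emptyset$, and suppose that $\tilde X$ is a solution. Its leading $n\times n$ block $X$ solves GDARE($\Sigma_\varepsilon$) and is not spurious. By Proposition 1, $R_{\tilde X}=R_X$ is non-singular, so $\operatorname{rank}\tilde\Pi_{\tilde X}=m$.

The eigenvalues of $A$ are positive. For $z_1=-2$, $z_2=-\frac12$ and arbitrary $(u_i,\tau_i)\in\mathbb R^{m+1}$, we may therefore define, in the coordinates $(x,\zeta,u)$,

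$$\psi_1=\big((z_1I-A)^{-1}Bu_1,\,(\tau_1,0),\,u_1\big),\qquad \psi_2=\big((z_2I-A)^{-1}Bu_2,\,(0,\tau_2),\,u_2\big).$$

By (3) and (19),

$$\psi_1^\top\tilde\Pi_{\tilde X}\psi_2=(u_1+\tau_1e_1)^\top R\,(u_2+\tau_2e_1)-3\tau_1\tau_2.$$

This bilinear form has rank $m+1$, which contradicts $\operatorname{rank}\tilde\Pi_{\tilde X}=m$. The claim follows.

Finally, (19) is at least an absolute positive constant times $\|\zeta\|^2+\|u\|^2$. The Schur complement estimate of Step 6 thus shows that translation by $\operatorname{diag}(\varepsilon^2\Lambda,0)$ makes the Popov matrix positive definite. Lemmas 1 and 2 then produce, in polynomial time, an equivalent equation with identity weights. ∎

## 5 Numerical examples

**Example 5.1.** Let $A=\frac54I_n$, $B=\frac34I_n$ and $\Pi=I_{2n}$. After an orthogonal diagonalization of $X$, equation (1) becomes a condition on each eigenvalue $x$ separately.

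If $1+\frac9{16}x\neq0$, the condition is $x^2-2x-\frac{16}9=0$, with roots $\frac83$ and $-\frac23$. At $x=-\frac{16}{9}$ the pseudo-inverse is zero, and the condition is $x=\frac{25}{16}x+1$, which holds.

Thus $X$ solves (1) exactly when its spectrum lies in $\{\frac83,-\frac23,-\frac{16}9\}$, and it is spurious exactly when $-\frac{16}9$ occurs. The constrained solutions form a disjoint union of Grassmannians. For $n=3$, one component of $\mathcal S(\Sigma)$ is the manifold of complete flags in $\mathbb R^3$.

**Example 5.2.** We show that left invertibility cannot be omitted from Theorem 1(ii). Take the state $x=(\mu,b,y)\in\mathbb R^2\times\mathbb R^2\times\mathbb R$, the input $u\in\mathbb R^2$, and the dynamics

$$\mu^+=2\mu+2b,\qquad b^+=\tfrac12b+u,\qquad y^+=\tfrac12y.$$

Let $\Pi$ be the matrix of the cost $b_1^2$. For $|c|<1$ put $s=\sqrt{1-c^2}$, $e=(c,-s)$ and $g=(s,c)$. Subscripts $e$ and $g$ denote components in this orthonormal basis, so that $b_1=cb_e+sb_g$. For $h\in\mathbb R$ define $X=X(c,h)$ by

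$$x^\top Xx=c^2b_e^2-(2cs\,\mu_e+s^2\mu_g)\,b_g+4ch\,(b_e+\mu_e)\,y-\tfrac43h^2y^2.$$

The dynamics give $\mu_i^+b_j^+-\mu_ib_j=b_ib_j+\mu_i^+u_j$ and $(b_e^++\mu_e^+)y^+-(b_e+\mu_e)y=\frac12b_e^+y$. Hence $\Pi_X$ is the matrix of the form

$$(c\,b_e^++hy)^2-(2cs\,\mu_e^++s^2\mu_g^+)\,u_g.$$

In particular $R_X=c^2ee^\top$ and $S_Xg\neq0$, so (2) always fails.

For $c\ne0$, the form restricted to $u_g=0$ is a perfect square that involves $u_e$, so $X$ solves (1). For $c=0$ we have $R_X=0$ and $x^\top Q_Xx=h^2y^2$, so $X$ solves (1) exactly when $h=0$.

The matrices $X(0,h)$ with $h\neq0$ thus lie in the closure of $\mathcal S(\Sigma)$ but not in $\mathcal S(\Sigma)$, and they converge to $X(0,0)\in\mathcal S(\Sigma)$. Therefore $\mathcal S(\Sigma)$ is not locally compact, and it is not homeomorphic to any real algebraic set.

## Concluding remarks

With the kernel constraint, the generalized Riccati equation reduces to a standard Riccati or Stein equation [1]. Without it, the equation can encode an arbitrary system of real polynomial equations, even with identity weights. For left-invertible triples, Corollary 1 determines all possible sets of spurious solutions up to homeomorphism. For the remaining triples, Theorem 1(i) still applies and Example 5.2 shows that further topological types appear. We have not classified those types.
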